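\documentclass[11pt]{article}
\usepackage{geometry,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ALC}{\mbox{\L-$\mathcal{ALC}$}}
\newcommand{\EL}{\mbox{\L-$\mathcal{EL}$}}
\newcommand{\ELb}{\mbox{\L-$\mathcal{EL}_{\bot}$}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\tuple}[1]{\langle #1\rangle}
\newcommand{\cost}[1]{\|#1\|}
\newcommand{\code}{\mathrm{code}}

\title{On the Undecidability of \L ukasiewicz Fuzzy Description Logics
with GCIs, One Role and No Concept Names}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Knowledge base satisfiability in fuzzy $\mathcal{ALC}$ with General Concept
Inclusions (GCIs) is undecidable under $[0,1]$-valued \L ukasiewicz semantics.
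We prove that this remains so with one fuzzy role, no concept names, quantifier
depth two and an empty ABox, even if the only constructors are $\top$, $\bot$,
$\sqcap$ and $\exists$. We also find the exact border: with at most $c$ concept
names, $r$ role names and depth $d$, satisfiability is undecidable if
$r\geq1$, $d\geq1$ and $c+d\geq2$, and is in NP otherwise. Finite
satisfiability and subsumption in fuzzy $\mathcal{EL}$ with graded GCIs become
undecidable at the same border. Moreover, for one fixed TBox, satisfiability is
undecidable when the input consists only of the degrees of two fixed assertions.
\end{abstract}

\section{Introduction}

\emph{Description Logics} (DLs)~\cite{Handbook} provide the logical basis of
ontology languages. In \emph{Fuzzy Description Logics} (FDLs), concepts and
roles hold to a degree in $[0,1]$, and the connectives are derived from a
$t$-norm.

General Concept Inclusions (GCIs) have proved hard to handle in this setting.
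They destroy the finite model property under the \L ukasiewicz and product
$t$-norms~\cite{BBS}. After the first undecidability results for the product
$t$-norm~\cite{BP11}, Cerami and Straccia~\cite{CS11} proved that witnessed
satisfiability of knowledge bases (KBs) is undecidable in the \L ukasiewicz
logic \ALC{}; see also~\cite{CS13}. Their reduction uses seven concept names, an
ABox, and one role name for each pair of words in an instance of Post's
correspondence problem. The result was later extended to axioms of degree $1$
and to models that need not be witnessed~\cite{BDP,BP12}. Borgwardt, Cerami and
Pe\~naloza~\cite{BCP} removed negation, showing that subsumption is undecidable
in \EL. Vidal~\cite{Vidal} proved that global consequence in \L ukasiewicz
modal logic is undecidable with three variables. In DL terms, this is entailment
with one crisp role and three concept names.

In this paper we determine how many names, and how much nesting of quantifiers,
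undecidability requires. Roles are fuzzy unless stated otherwise. We show the
following.
\begin{enumerate}
\item[\emph{(i)}] With at most $c$ concept names, $r$ role names and depth $d$,
KB satisfiability is undecidable exactly when $r\geq1$, $d\geq1$ and
$c+d\geq2$. This holds for \ALC{} and for its fragment \ELb. The same condition
applies to finite satisfiability and to subsumption in \EL{} with graded GCIs
(Theorem~\ref{thm:border}). Thus subsumption is undecidable for the concepts
built from $\top$ by $\sqcap$ and $\exists R$ alone.
\item[\emph{(ii)}] No ABox is needed, and in \ALC{} one GCI of degree $1$
suffices. In these fragments, finitely satisfiable KBs are recursively
inseparable from unsatisfiable ones. Hence the lower bound holds for arbitrary,
witnessed, strongly witnessed and finite models alike
(Theorem~\ref{thm:main}).
\item[\emph{(iii)}] In \ALC{} with one concept name $A$, three distinct
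quantified subconcepts suffice. If the role is required to be crisp, then
$\exists R.A$ and $\forall R.A$ suffice (Theorem~\ref{thm:main}).
\item[\emph{(iv)}] For one fixed \ELb{} TBox without concept names,
satisfiability is undecidable when only the degrees of two assertions vary
(Theorem~\ref{thm:fixed}).
\end{enumerate}

Bounds on signature and depth have long been studied in classical modal
logic~\cite{Halpern,CR}. There, variables are eliminated at the cost of
increasing the depth, so those techniques do not give \emph{(i)}. We store a
whole machine configuration in one truth degree instead. The prime power coding
of counters is classical~\cite{Minsky}, and checking reciprocal powers on side
branches is an idea from weighted timed games~\cite{BBM}. The use of truncation
to obtain a disjunction in \EL{} goes back to~\cite{BCP}.

Section~\ref{sec:logic} fixes the logics, and Section~\ref{sec:undec} contains
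the reductions and the matching decidability results.

\section{The FDLs \ALC{} and \EL}\label{sec:logic}

\paragraph{Syntax.}
With $A$ ranging over concept names and $R$ over role names, the \emph{concepts}
of \ALC{} are given by
\[
C\ \to\ \top\mid\bot\mid A\mid C_1\sqcap C_2\mid C_1\sqcup C_2\mid\neg C\mid
\exists R.C\mid\forall R.C\ .
\]
The fragment \EL{} allows only $\top$, concept names, $\sqcap$ and $\exists$.
The fragment \ELb{} also allows $\bot$. We write $C^k$ for the conjunction of $k$
copies of $C$, with $C^0=\top$.

A \emph{TBox} is a finite set of \emph{GCIs} $\tuple{C\sqsubseteq D,\gamma}$. An
\emph{ABox} is a finite set of \emph{assertions} $\tuple{a{:}C,\gamma}$ and
$\tuple{(a,b){:}R,\gamma}$, where $a,b$ are individual names. The \emph{degree}
$\gamma\in(0,1]$ is rational, and is omitted when it is $1$. A \emph{KB}
consists of a TBox and an ABox. Its \emph{depth} is the maximal nesting of
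quantifiers in it. Its \emph{restrictions} are its subconcepts of the form
$\exists R.C$ or $\forall R.C$, counted without repetition.

\paragraph{Semantics.}
An \emph{interpretation} $\I$ has a nonempty domain $\Delta^\I$. To the symbols
under consideration it assigns functions $A^\I\colon\Delta^\I\to[0,1]$ and
$R^\I\colon\Delta^\I\times\Delta^\I\to[0,1]$, and pairwise distinct elements
$a^\I$. We put $\top^\I=1$, $\bot^\I=0$, $(\neg C)^\I=1-C^\I$ and
\begin{align*}
(C\sqcap D)^\I(x)&=\max\{0,C^\I(x)+D^\I(x)-1\},\\
(C\sqcup D)^\I(x)&=\min\{1,C^\I(x)+D^\I(x)\},\\
(\exists R.C)^\I(x)&=\textstyle\sup_y\max\{0,R^\I(x,y)+C^\I(y)-1\},\\
(\forall R.C)^\I(x)&=\textstyle\inf_y\min\{1,1-R^\I(x,y)+C^\I(y)\}.
\end{align*}
The GCI $\tuple{C\sqsubseteq D,\gamma}$ holds in $\I$ if
$1-C^\I(x)+D^\I(x)\geq\gamma$ for all $x$. The two kinds of assertion hold if
$C^\I(a^\I)\geq\gamma$ and $R^\I(a^\I,b^\I)\geq\gamma$, respectively. A
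\emph{model} of a KB satisfies all its axioms. The KB is \emph{(finitely)
satisfiable} if it has a (finite) model. The \emph{subsumption problem} asks
whether all models of a given KB satisfy a given GCI $C\sqsubseteq D$.

A role is \emph{crisp} in $\I$ if it takes only the values $0$ and $1$. We call
$\I$ \emph{witnessed} if all the suprema and infima above are attained. This is
the case when each $x$ has only finitely many $y$ with $R^\I(x,y)>0$. It is
\emph{strongly witnessed} if, in addition,
$\inf_x(\neg C\sqcup D)^\I(x)$ is attained for all $C,D$. Finite interpretations
have both properties.

A \emph{polytope} is a bounded subset of $\mathbb R^l$ given by finitely many
non-strict linear inequalities with rational coefficients. A \emph{polyhedral
set} is a finite union of polytopes, and is therefore compact. The next lemma is
a standard consequence of McNaughton's theorem.

\begin{lemma}\label{lem:mcn}
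Given a polyhedral set $\Theta\subseteq[0,1]^l$ and concepts $D_1,\dots,D_l$,
one can compute a propositional combination $C$ of the $D_i$ such that, for all
$\I$ and $x$, we have $C^\I(x)=1$ iff $(D_1^\I(x),\dots,D_l^\I(x))\in\Theta$.
\end{lemma}

\begin{proof}
If $L$ is affine with integer coefficients, then $\max\{0,\min\{1,L+1\}\}$ is
defined on $[0,1]^l$ by a propositional formula~\cite{McN}. Such a formula can
be found by enumeration, since linear real arithmetic is decidable. It has value
$1$ exactly where $L\geq0$. Intersections and unions are obtained with $\min$ and
$\max$, which are definable connectives.
\end{proof}

Satisfiability is in $\Pi^0_1$. Indeed, the formulas of Lemma~\ref{lem:mcn}
express rational thresholds, so a KB translates into a sentence of
\L ukasiewicz predicate logic. Distinctness of individuals is harmless, because
elements can be duplicated. The sentences that have value $1$ in some
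$[0,1]$-valued structure form a $\Pi^0_1$ set~\cite[\S5.4, \S6.3]{Hajek}.

Finite satisfiability is in $\Sigma^0_1$. The existence of a model with $k$
elements is an existential sentence of linear real arithmetic, of size
polynomial in $k$ and the KB, and the truth of such sentences is decidable in NP.

\section{Undecidability with one role}\label{sec:undec}

All our reductions start from a problem about two relations on the unit interval.

\begin{definition}[Invariant set]
A \emph{system} is a pair $P=(P_0,P_1)$ of polyhedral subsets of $[0,1]^2$. For
$S\subseteq[0,1]$ let
\[
\pi_i(S)=\{s\mid(s,t)\in P_i\text{ for some }t\in S\}.
\]
The set $S$ is \emph{invariant} if
$\emptyset\neq S\subseteq\pi_0(S)\cap\pi_1(S)$.
\end{definition}

The following observation lets us treat models that are not witnessed. A bar
denotes topological closure.

\begin{lemma}\label{lem:closure}
If $\emptyset\neq S\subseteq\overline{\pi_0(S)}\cap\overline{\pi_1(S)}$, then
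$\overline S$ is invariant.
\end{lemma}

\begin{proof}
The set $\pi_i(\overline S)$ is a projection of the compact set
$P_i\cap([0,1]\times\overline S)$, so it is closed. It contains $\pi_i(S)$,
hence $S$, hence $\overline S$.
\end{proof}

\begin{definition}[Counter machine]
A \emph{machine} has counters indexed by a finite set $J$ of primes, and
finitely many labels, one of which is initial. Each label carries one of the
following instructions:
\begin{itemize}
\item $\mathsf{accept}$ or $\mathsf{reject}$, which end the run;
\item $\mathsf{inc}(p,q')$: increment counter $p$ and go to $q'$;
\item $\mathsf{test}(p,q',q'')$: if counter $p$ is zero go to $q'$, otherwise
decrement it and go to $q''$.
\end{itemize}
A \emph{configuration} is a pair $(q,m)$, where $q$ is a label,
$m=\prod_{p\in J}p^{m_p}$, and $m_p$ is the content of counter $p$.
\end{definition}

We assume that no run repeats a configuration and that the initial instruction
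is an increment. Both are ensured by incrementing a fresh counter before each
instruction. Machines simulate Turing machines effectively~\cite{Minsky}. Hence
the machines that accept and the machines that reject, when started with empty
counters, form two $\Sigma^0_1$-complete sets that are recursively inseparable.

\begin{lemma}\label{lem:machine}
From a machine and a configuration $\kappa_0$ one can compute a system $P$ and a
computable injection $\code$ from configurations into $\mathbb Q\cap[0,1]$ such
that:
\begin{enumerate}
\item[(a)] Every invariant set contains $\code(\kappa_0)$.
\item[(b)] If an invariant set contains $\code(\kappa)$, then it contains the
codes of all configurations of the run from $\kappa$, and this run does not
reject.
\item[(c)] If the runs from $\kappa_0$ and $\kappa$ do not reject, then some
invariant set contains $\code(\kappa)$. It can be chosen finite if both runs
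accept.
\item[(d)] If $\kappa'$ follows $\kappa$ by an increment, then $\code(\kappa')$
is the only $t$ with $(\code(\kappa),t)\in P_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the following \emph{modes}: each label $q$, a copy $q^\circ$ of each test
label $q$, and each subset $Z\subseteq J$. Number the modes $0,\dots,h-1$. If
mode $\mu$ has number $j$ and $\xi\in[0,1]$, put $[\mu;\xi]=(2j+\xi)/(2h)$. This
number determines both $\mu$ and $\xi$. Let $\code(q,m)=[q;1/m]$ and
$z=\code(\kappa_0)$. The table lists all successors under $P_0$ and $P_1$, with
$\xi$ ranging over $[0,1]$.
\[
\begin{array}{ll|l|l}
\text{point}&\text{instruction at }q&P_0&P_1\\ \hline
{[q;\xi]}&\mathsf{accept}&z&[J;\xi]\\
{[q;\xi]}&\mathsf{reject}&\text{none}&[J;\xi]\\
{[q;\xi]}&\mathsf{inc}(p,q')&[q';\xi/p]&[J;\xi]\\
{[q;\xi]}&\mathsf{test}(p,q',q'')&[q^\circ;\xi],\text{ and }[q'';p\xi]
 \text{ if }p\xi\leq1&[J;\xi]\\
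{[q^\circ;\xi]}&\mathsf{test}(p,q',q'')&[q';\xi]&[J\setminus\{p\};\xi]\\
{[Z;\xi]}&&[Z;p\xi]\text{ for }p\in Z\text{ with }p\xi\leq1,&z\\
&&\text{and }z\text{ if }\xi=1&
\end{array}
\]
Both relations are finite unions of rational segments and points.

(a) From any point that has a $P_1$-successor, at most two $P_1$-steps lead to
$z$, and these steps are forced.

(b) Let $S$ be invariant. We first note:
\begin{equation}\label{eq:check}
\text{if }[Z;\xi]\in S\text{ and }\xi>0,\text{ then }1/\xi
\text{ is a (possibly empty) product of primes from }Z.
\end{equation}
To see this, follow $P_0$-successors within $S$. As long as $\xi\neq1$, a step
multiplies $\xi$ by a prime of $Z$ and keeps it at most $1$. So $1$ is reached
after finitely many steps.

Now let $[q;1/m]\in S$. This point has a $P_0$-successor in $S$, so $q$ does not
reject. For an increment, that successor is the code of the next configuration.
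For $\mathsf{test}(p,q',q'')$ there are two cases.
\begin{itemize}
\item If $[q^\circ;1/m]\in S$, then $S$ contains $[q';1/m]$ and
$[J\setminus\{p\};1/m]$. By~\eqref{eq:check}, $p\nmid m$, so $(q',m)$ is the next
configuration.
\item If $[q'';p/m]\in S$, then $[J;p/m]\in S$. By~\eqref{eq:check}, $p\mid m$,
so $(q'',m/p)$ is the next configuration.
\end{itemize}
Induction along the run proves (b).

(c) For each configuration $(q,m)$ of the two runs, put into $S$ the point
$[q;1/m]$; the point $[q^\circ;1/m]$, if $q$ tests a counter that is zero; and
all points $[Z;1/m']$ such that $Z\subseteq J$, $m'\mid m$, and all prime factors
of $m'$ lie in $Z$. By the table, each of these points has a $P_0$-successor and
a $P_1$-successor in $S$. If both runs are finite, so is $S$.

Finally, (d) is the third row of the table.
\end{proof}

\begin{corollary}\label{cor:machine}
The system $P$ has an invariant set iff the run from $\kappa_0$ does not reject.
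It has a finite invariant set iff this run accepts.
\end{corollary}

\begin{proof}
Apply (a)--(c) with $\kappa=\kappa_0$, and recall that an infinite run has
infinitely many different configurations.
\end{proof}

We say that a KB \emph{represents} a system $P$ if
\begin{itemize}
\item each invariant set of $P$ yields a witnessed model of the KB, which is
finite if the set is finite; and
\item each model of the KB yields an invariant set of $P$, which is finite if the
model is finite.
\end{itemize}
We now fix an arbitrary system $P$ and represent it in two ways.

\paragraph{Undecidability with one concept name.}
For $t\in[0,1]$ let
\[
\theta(t)=\frac{1+t}{5},\qquad\alpha_0(t)=\frac{1+\theta(t)}{2},\qquad
\alpha_1(t)=\frac{1-\theta(t)}{2}.
\]
Put $C_0=A\sqcap A$, $C_1=\neg A\sqcap\neg A$ and
$C_2=C_0\sqcup C_0\sqcup C_1\sqcup C_1$. At an element where $A$ has value
$\alpha_i(s)$, the concepts $C_i$, $C_{1-i}$ and $C_2$ have values $\theta(s)$,
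$0$ and $2\theta(s)$. Lemma~\ref{lem:mcn} gives GCIs $G_3$ and $G_2$ of the form
$\top\sqsubseteq C$ stating that, at every element, the values of the following
tuples lie in the following polyhedral sets:
\begin{align*}
G_3:&&(A,\exists R.C_0,\exists R.C_1,\exists R.C_2)&\in
\{(\alpha_i(s),\theta(t),\theta(t),2\theta(t))\mid i\in\{0,1\},\ (s,t)\in P_i\},\\
G_2:&&(A,\exists R.A,\forall R.A)&\in
\{(\alpha_i(s),\alpha_0(t),\alpha_1(t))\mid i\in\{0,1\},\ (s,t)\in P_i\}.
\end{align*}

\begin{lemma}\label{lem:three}
The GCI $G_3$ represents $P$. So does $G_2$, if only interpretations with crisp
$R$ are admitted.
\end{lemma}

\begin{proof}
Let $S$ be invariant. Take the domain $\{0,1\}\times S$ and put
$A^\I(i,s)=\alpha_i(s)$. For each $(i,s)$ choose $t\in S$ with $(s,t)\in P_i$.
Relate $(i,s)$ with degree $1$ to $(0,t)$ and $(1,t)$, and with degree $0$ to all
other elements. This is a witnessed model of both GCIs, and $R$ is crisp.

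Conversely, let $\I$ be a model of one of the GCIs. Each element $x$ determines
parameters $i(x),s(x),t(x)$ with $(s(x),t(x))\in P_{i(x)}$. Let $S$ be the set of
all $t(x)$, so that $s(y)\in\pi_{i(y)}(S)$ for all $y$. By
Lemma~\ref{lem:closure}, it suffices to find, for each $x$ and $i\in\{0,1\}$,
elements $y_n$ with $i(y_n)=i$ and $s(y_n)\to t(x)$. Note that $\overline S=S$ is
finite if $\I$ is finite.

For $G_2$ and crisp $R$, the values of $A$ at the successors of $x$ have supremum
$\alpha_0(t(x))>1/2$ and infimum $\alpha_1(t(x))<1/2$. Sequences approaching
these two values are as required.

For $G_3$, write $\vartheta=\theta(t(x))>0$. Choose $y_n$ such that
$C_i^\I(y_n)-\lambda_n$ is positive and tends to $\vartheta$, where
$\lambda_n=1-R^\I(x,y_n)$. Then $i(y_n)=i$. Since
$(\exists R.C_2)^\I(x)=2\vartheta$, we have
$2C_i^\I(y_n)-\lambda_n\leq2\vartheta$, and so
\[
0\leq\lambda_n\leq2\vartheta-2\bigl(C_i^\I(y_n)-\lambda_n\bigr)\longrightarrow0.
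\]
Hence $\theta(s(y_n))=C_i^\I(y_n)\to\vartheta$, that is, $s(y_n)\to t(x)$.
\end{proof}

\paragraph{Undecidability without negation and concept names.}
For \EL{} it is convenient to work with the \emph{costs} $\cost C(x)=1-C^\I(x)$
and $\rho(x,y)=1-R^\I(x,y)$. They satisfy
\[
\cost{C\sqcap D}=\min\{1,\cost C+\cost D\},\qquad
\cost{\exists R.C^k}(x)=\min\Bigl\{1,\inf_y\bigl(\rho(x,y)+k\cost C(y)\bigr)\Bigr\},
\]
and $C\sqsubseteq D$ holds iff $\cost D\leq\cost C$ everywhere.

A \emph{constraint} on $v\in[0,1]^l$ is either a non-strict linear inequality
with rational coefficients, or a \emph{gap} $v_i\notin(\alpha,\beta)$ with
rational $0\leq\alpha<\beta\leq1$. Membership of $v_i$ in a given finite nonempty
set of rationals in $[0,1]$ is a finite conjunction of constraints.

\begin{lemma}\label{lem:constraints}
Let $U,D_1,\dots,D_l$ be concepts and let $\Gamma$ be a finite set of
constraints. One can compute an integer $N\geq2$ and a TBox $\T$ with the
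following properties, where $v(x)=(N\cost{D_1}(x),\dots,N\cost{D_l}(x))$.
\begin{enumerate}
\item[(a)] Both sides of each GCI are conjunctions of copies of
$\top,U,D_1,\dots,D_l$. One GCI has degree $1/2$ and all others have degree $1$.
\item[(b)] In every model of $\T$, each $x$ has $\cost U(x)\in\{0,1/N\}$. If
$\cost U(x)=1/N$, then $v(x)$ lies in $[0,1]^l$ and satisfies $\Gamma$.
\item[(c)] An interpretation is a model of $\T$ if, for every $x$,
$\cost U(x)=1/N$ and $v(x)$ lies in $[0,1]^l$ and satisfies $\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write each inequality of $\Gamma$ as $a_0+\sum_ia_iv_i\leq b_0+\sum_ib_iv_i$ with
natural coefficients. Let $g$ be a positive common denominator of the endpoints
of the gaps. Choose an even $N\geq2g$ that is at least every sum
$a_0+\dots+a_l$ and $b_0+\dots+b_l$. The TBox contains
\[
\tuple{\top\sqsubseteq U^{N/2},1/2},\qquad U^N\sqsubseteq U^{2N},\qquad
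U\sqsubseteq D_i\quad(1\leq i\leq l).
\]
The first GCI says that $N\cost U\leq1$. Given this, the second says that
$\min\{1,2N\cost U\}\leq N\cost U$, that is, $N\cost U\in\{0,1\}$.

From now on consider an element with $\cost U=1/N$. There the GCIs
$U\sqsubseteq D_i$ say that $v\in[0,1]^l$. For each inequality add
\[
U^{b_0}\sqcap D_1^{b_1}\sqcap\dots\sqcap D_l^{b_l}\ \sqsubseteq\
U^{a_0}\sqcap D_1^{a_1}\sqcap\dots\sqcap D_l^{a_l}.
\]
By the choice of $N$, neither sum of costs exceeds $1$. So this GCI holds at the
element iff $v$ satisfies the inequality. For each gap $v_i\notin(\alpha,\beta)$
add
\[
D_i^{g}\sqcap U^{N-g\beta}\ \sqsubseteq\ D_i^{2g}\sqcap U^{N-g\alpha-g\beta}.
\]
At the element, this GCI says that
\[
\min\{1,\ 1+g(2v_i-\alpha-\beta)/N\}\ \leq\ \min\{1,\ 1+g(v_i-\beta)/N\}.
\]
This is true if $v_i\geq\beta$. If $v_i<\beta$, it is equivalent to
$v_i\leq\alpha$. Both (b) and (c) follow.
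\end{proof}

Let $B$ be either the concept name $A$ or the concept $\exists R.\top$. One
construction serves both choices. Put
\[
E_k=\exists R.B^k\quad(k\in\{9,10,11,19,20,21,30\}),\qquad U=B\sqcap E_{30}.
\]
The idea is as follows. As a function of $k$, the cost of $\exists R.B^k$ at $x$
is a lower envelope of lines, one for each element $y$, and the line of $y$ has
slope $\cost B(y)$. If three consecutive values of the envelope are collinear,
there must be elements whose slope is arbitrarily close to that of this segment.
We demand two such slopes, around $k=10$ and around $k=20$. The heights of the
two segments remain free, and we use them to select a polytope of the system.

Consider the polyhedral set
\[
Q=\{(4+s,t)\mid(s,t)\in P_0\}\ \cup\ \{(2+s,t)\mid(s,t)\in P_1\}\ \cup\
(\{1,6\}\times[0,1]),
\]
and write it as a union of polytopes $Q_1,\dots,Q_n$. Describe each $Q_j$ by
inequalities $L\leq0$. Let $H\geq0$ be a rational upper bound on
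$[1,6]\times[0,1]$ for all the affine functions $L$ involved.

We apply Lemma~\ref{lem:constraints} to $U$ and the eight concepts $B$ and $E_k$.
We multiply the coordinates of $v$ by $110$ and call them $X$ and $Y_k$. In other
words, with $\varepsilon=1/(110N)$,
\[
X=\cost B/\varepsilon,\qquad Y_k=\cost{E_k}/\varepsilon .
\]
Using the abbreviations
\[
t=Y_{11}-Y_{10}-4,\qquad u=n(Y_{10}-56),\qquad w=(n^3+n^2)(Y_{20}-90),
\]
we let $\Gamma$ consist of the following conditions, which do not depend on $N$:
\begin{gather}
1\leq X\leq6,\qquad0\leq t\leq1,\label{eq:range}\\
Y_{10}-Y_9=4+t,\qquad Y_{20}-Y_{19}=Y_{21}-Y_{20}=2+t,\label{eq:slopes}\\
u\in\{1,\dots,n\},\qquad w\in\{n^2j+j^2\mid1\leq j\leq n\},\qquad
1\leq w-n^2u\leq n^2,\label{eq:select}\\
L(X,t)\leq H\,(w-n^2u-2ju+j^2)\quad\text{for each $j$ and each inequality
$L\leq0$ of }Q_j.\label{eq:piece}
\end{gather}
Let $\T_P(B)$ be the resulting TBox. Let $\K_P(B)$ be the KB with TBox
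$\T_P(B)\cup\{U^N\sqsubseteq\bot\}$ and empty ABox.

\begin{lemma}\label{lem:select}
Assume~\eqref{eq:range}. Then \eqref{eq:select} and~\eqref{eq:piece} hold iff
$u\in\{1,\dots,n\}$, $w=n^2u+u^2$ and $(X,t)\in Q_u$.
\end{lemma}

\begin{proof}
Let $u,j\in\{1,\dots,n\}$ and $w=n^2j+j^2$. Then $w-n^2u=n^2(j-u)+j^2$. This is
at most $0$ if $j<u$, exceeds $n^2$ if $j>u$, and lies in $[1,n^2]$ if $j=u$.
So~\eqref{eq:select} says that $u\in\{1,\dots,n\}$ and $w=n^2u+u^2$. The right
side of~\eqref{eq:piece} then equals $H(u-j)^2$. The inequalities with $j\neq u$
hold by the choice of $H$, and those with $j=u$ say that $(X,t)\in Q_u$.
\end{proof}

Given an invariant set $S$, we define an interpretation $\I_S$ as follows.
\begin{itemize}
\item Its domain is the set of reals $\{1,6\}\cup(2+S)\cup(4+S)$.
\item For each element $x$, choose $t\in S$ and $u\in\{1,\dots,n\}$ with
$(x,t)\in Q_u$. This is possible because $S$ is invariant. Associate with $x$ the
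four lines
\begin{align*}
\ell_0(k)&=x+6k,&
\ell_1(k)&=56+\frac un+(4+t)(k-10),\\
\ell_3(k)&=80-x+k,&
\ell_2(k)&=90+\frac{n^2u+u^2}{n^3+n^2}+(2+t)(k-20).
\end{align*}
The slopes $6>4+t>2+t>1$ of $\ell_0,\dots,\ell_3$ are elements of the domain.
\item If $y$ is the slope of $\ell_i$, put $\rho(x,y)=\varepsilon\ell_i(0)$. For
all other $y$, put $\rho(x,y)=1$.
\item Put $\cost A(x)=\varepsilon x$.
\end{itemize}

\begin{lemma}\label{lem:canonical}
For both choices of $B$, $\I_S$ is a witnessed model of $\K_P(B)$. Each element
$x$ has $X(x)=x$ and $Y_{30}(x)=110-x$.
\end{lemma}

\begin{proof}
Fix $x$. We have $\ell_1(10)\in[56,57]$ and $\ell_2(20)\in[90,91]$. Hence
\[
\ell_0(0)=x\in[1,6],\quad\ell_1(0)\in[6,17],\quad\ell_2(0)\in[30,51],\quad
\ell_3(0)\in[74,79].
\]
So $\rho$ takes values in $[0,1]$, and each element has exactly four successors
of positive degree. Thus $\I_S$ is witnessed. The least of the four intercepts is
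$x$, which gives $\cost{\exists R.\top}(x)=\varepsilon x=\cost A(x)$. This holds
at every element. For both choices of $B$ we therefore get $X(x)=x$ and
\[
\cost{E_k}(x)=\min\{1,\varepsilon\min_i\ell_i(k)\}.
\]
Each difference $\ell_i-\ell_{i+1}$ increases with $k$, and
\begin{align*}
&&\ell_0(9)&\geq55>53\geq\ell_1(9),\\
\ell_1(11)&\leq62<63\leq\ell_2(11),&\ell_1(19)&\geq92>89\geq\ell_2(19),\\
\ell_2(21)&\leq94<95\leq\ell_3(21),&\ell_2(30)&\geq110>109\geq\ell_3(30).
\end{align*}
So the lowest line is $\ell_1$ at $k=9,10,11$, it is $\ell_2$ at $k=19,20,21$,
and it is $\ell_3$ at $k=30$. These seven values lie in $[0,110]$, so they are
not truncated and equal the $Y_k(x)$. In particular $Y_{30}(x)=110-x$ and
$\cost U(x)=110\varepsilon=1/N$.

The abbreviations $t$ and $u$ evaluate to the numbers chosen for $x$, and $w$
evaluates to $n^2u+u^2$. Thus \eqref{eq:range} and~\eqref{eq:slopes} hold, and
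Lemma~\ref{lem:select} gives \eqref{eq:select} and~\eqref{eq:piece}. By
Lemma~\ref{lem:constraints}(c), $\I_S$ is a model of $\T_P(B)$. It satisfies
$U^N\sqsubseteq\bot$ because $\cost{U^N}=1$ everywhere.
\end{proof}

Now take an arbitrary model of $\T_P(B)$. Call an element $x$ \emph{live} if
$\cost U(x)>0$. By Lemmas~\ref{lem:constraints}(b) and~\ref{lem:select}, a live
element has $\cost U(x)=1/N$, satisfies $\Gamma$, and has $(X(x),t(x))\in Q$.

\begin{lemma}\label{lem:sound}
If a model of $\T_P(B)$ has a live element, then the closure of
$S=\{t(x)\mid x\text{ live}\}$ is invariant.
\end{lemma}

\begin{proof}
Let $x$ be live. Since $\cost{E_j}(x)\leq1/N<1$, there is no truncation, and
\[
Y_j(x)=\inf_y\bigl(\rho(x,y)/\varepsilon+jX(y)\bigr)
\]
for all seven indices $j$. Let $(k,\sigma)$ be either $(10,4+t(x))$ or
$(20,2+t(x))$. By~\eqref{eq:slopes} and the definition of $t$, we have
$Y_{k\pm1}(x)=Y_k(x)\pm\sigma$. Given $0<\delta<1$, choose $y$ with
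$\rho(x,y)/\varepsilon+kX(y)<Y_k(x)+\delta$. For both signs,
\[
Y_k(x)\pm\sigma\ \leq\ \rho(x,y)/\varepsilon+(k\pm1)X(y)\ <\
Y_k(x)+\delta\pm X(y).
\]
Hence $|X(y)-\sigma|<\delta$. In particular $\cost U(y)\geq\cost B(y)>0$. So $y$
is live, $t(y)\in S$ and $(X(y),t(y))\in Q$.

The first coordinates of points of $Q$ lie in the four sets $\{1\}$, $[2,3]$,
$[4,5]$ and $\{6\}$, any two of which are at distance at least $1$. So $X(y)$ lies
in the same one as $\sigma$. For $k=10$ this gives $X(y)-4\in\pi_0(S)$, and for
$k=20$ it gives $X(y)-2\in\pi_1(S)$. In each case the point obtained is within
$\delta$ of $t(x)$. As $\delta$ was arbitrary, Lemma~\ref{lem:closure} applies.
\end{proof}

\begin{corollary}\label{cor:el}
The KB $\K_P(B)$ represents $P$. The \EL{} TBox $\T_P(B)$ entails
$\top\sqsubseteq U$ iff $P$ has no invariant set.
\end{corollary}

\begin{proof}
In a model of $\K_P(B)$ every element is live. A model of $\T_P(B)$ violates
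$\top\sqsubseteq U$ iff it has a live element. Now apply
Lemmas~\ref{lem:canonical} and~\ref{lem:sound}, whose constructions both preserve
finiteness.
\end{proof}

We can now state the undecidability theorem.

\begin{theorem}\label{thm:main}
Consider any of the following classes of KBs with one role name and an empty
ABox:
\begin{enumerate}
\item \ELb{} TBoxes with no concept name, depth $2$ and eight restrictions, in
which one GCI has degree $1/2$ and all others have degree $1$;
\item \ELb{} TBoxes with one concept name, depth $1$ and seven restrictions, with
degrees as in 1;
\item single \ALC{} GCIs $\top\sqsubseteq C$ with no concept name and depth $2$;
\item single \ALC{} GCIs $\top\sqsubseteq C$ with one concept name, depth $1$ and
three restrictions.
\end{enumerate}
From a machine $M$, started with empty counters, one can compute a KB in the
class that has a finite model if $M$ accepts, has no model if $M$ rejects, and has
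a witnessed model but no finite model if $M$ runs forever.

Hence, in each class, satisfiability is $\Pi^0_1$-complete, finite satisfiability
is $\Sigma^0_1$-complete, and the finitely satisfiable KBs are recursively
inseparable from the unsatisfiable ones. In particular, satisfiability is
undecidable over every class of interpretations that contains the finite ones.

If only interpretations with crisp $R$ are admitted, the same three-way reduction
exists for single GCIs $\top\sqsubseteq C$, where $C$ is a propositional
combination of $A$, $\exists R.A$ and $\forall R.A$.
\end{theorem}

\begin{proof}
Let $P$ be the system of Lemma~\ref{lem:machine} for $M$ and its initial
configuration. For classes 1, 2 and 4 take $\K_P(\exists R.\top)$, $\K_P(A)$ and
$G_3$, respectively. For the crisp case take $G_2$. For class 3, note that
$\K_P(\exists R.\top)$ says that the values of the two sides of its GCIs lie in
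a certain polytope at every element. By Lemma~\ref{lem:mcn}, it is equivalent to
one GCI $\top\sqsubseteq C$ with no new names or restrictions.

Each of these KBs represents $P$, by Lemma~\ref{lem:three} and
Corollary~\ref{cor:el}. Corollary~\ref{cor:machine} then gives the three cases.
Hardness and inseparability are inherited from machines, and the upper bounds
were noted in Section~\ref{sec:logic}. Finally, the KBs satisfiable over a class
containing all finite interpretations include the finitely satisfiable KBs and
exclude the unsatisfiable ones. So they do not form a decidable set.
\end{proof}

\paragraph{Undecidability with a fixed TBox.}
The input of the machine can also be supplied through two truth degrees.

\begin{theorem}\label{thm:fixed}
Let $B=\exists R.\top$. There is a fixed \ELb{} TBox of depth $2$, with the single
role name $R$ and no concept name, for which the following problem is
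$\Pi^0_1$-complete: given rationals $\gamma,\gamma'\in(0,1]$, is the TBox
satisfiable together with
\[
\{\tuple{a{:}B,\gamma},\ \tuple{a{:}\exists R.B^{30},\gamma'}\}\ ?
\]
The lower bound also holds for witnessed models.
\end{theorem}

\begin{proof}
Fix a machine with $2\in J$, initial label $q_0$ and an accepting label $q_1$,
such that the set of $k$ for which the run from $(q_0,2^k)$ rejects is
$\Sigma^0_1$-complete. Let $P$ be its system for $\kappa_0=(q_1,1)$, and take the
TBox of $\K_P(B)$. Given $k$, put
\[
\kappa=(q_0,2^k),\qquad x_k=4+\code(\kappa),\qquad\gamma=1-\varepsilon x_k,\qquad
\gamma'=1-\varepsilon(110-x_k).
\]
If the run from $\kappa$ does not reject, Lemma~\ref{lem:machine}(c) gives an
invariant set $S$ containing $\code(\kappa)$. By Lemma~\ref{lem:canonical},
$\I_S$ is a witnessed model of the KB when $a$ denotes $x_k$.

Conversely, take any model, and let $x$ be the element denoted by $a$. The
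assertions give $X(x)\leq x_k$ and $Y_{30}(x)\leq110-x_k$. Since $x$ is live,
$\cost U(x)=1/N<1$, and so $X(x)+Y_{30}(x)=110$. Thus $X(x)=x_k$, and
$(\code(\kappa),t(x))\in P_0$. The instruction at $q_0$ is an increment. By
Lemma~\ref{lem:machine}(d), $t(x)$ is the code of the configuration that follows
$\kappa$. This code lies in an invariant set by Lemma~\ref{lem:sound}, so the run
does not reject by Lemma~\ref{lem:machine}(b).
\end{proof}

\paragraph{The border of decidability.}
It remains to show that the bounds on names and depth cannot be lowered. For
$c,r,d\in\mathbb N\cup\{\infty\}$, a \emph{$(c,r,d)$-instance} has at most $c$
concept names, at most $r$ role names, and depth at most $d$. For subsumption,
these bounds cover the KB and the query together.

\begin{theorem}\label{thm:border}
If $r\geq1$, $d\geq1$ and $c+d\geq2$, then on $(c,r,d)$-instances
\begin{itemize}
\item satisfiability is $\Pi^0_1$-complete and finite satisfiability is
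$\Sigma^0_1$-complete, both in \ELb{} and in \ALC;
\item subsumption is undecidable, already in \EL.
\end{itemize}
For all other $(c,r,d)$, even in \ALC, satisfiability coincides with finite
satisfiability and is in NP, and subsumption is in coNP.
\end{theorem}

\begin{proof}
Suppose that the condition holds. Then $d\geq2$, or else $d=1$ and $c\geq1$. Take
$B=\exists R.\top$ in the first case and $B=A$ in the second. The first item
follows from classes 1 and 2 of Theorem~\ref{thm:main}. The second follows from
Corollaries~\ref{cor:machine} and~\ref{cor:el}.

Suppose that the condition fails. Then $r=0$, or $d=0$, or $c=0$ and $d=1$. In
each case, the concept $C$ in any restriction $\exists R.C$ or $\forall R.C$ is a
propositional combination of $\top$ and $\bot$. It is therefore constantly $0$ or
constantly $1$. So the restriction denotes one of the functions $0$, $1$, $h_R$
and $1-h_R$, where $h_R(x)=\sup_yR^\I(x,y)$.

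Given a model $\I$ and an element $x_0$, keep only $x_0$ and the named elements.
Keep the values of the concept names, and give each pair $(x,y)$ the $R$-degree
$h_R(x)$. This preserves $h_R$, and hence the values of all concepts of the
instance. It lowers no role degree. We obtain a model again, and a GCI violated
at $x_0$ is still violated there. So it suffices to look for models and
countermodels with at most one unnamed element. As noted in
Section~\ref{sec:logic}, this is an existential problem of linear real arithmetic
of polynomial size.
\end{proof}

Theorem~\ref{thm:border} settles the number of names and the depth. We do not
claim that the numbers of restrictions in Theorem~\ref{thm:main} are minimal. In
particular, we leave open whether satisfiability is decidable for KBs with two
restrictions over a fuzzy role.

\end{document}
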